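# When Dominated Experts Help: A Sharp Trade-off between Library Size and Labels for Greedy Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an expert that is never worth querying improve a router? Chauhan (2026) showed that pointwise dominated actions can exhaust the depth of a shared-contrast greedy tree. We show that they can also give the same learner an ability it otherwise lacks. Suppose the conditional mean depends on $k$ of $d$ uniform binary inputs. With only useful constant actions, the depth-$k$ learner fails on parities at every sample size, as does a scalar tree. We add $K\gtrsim\log d$ bounded, pointwise dominated actions, drawn without looking at any data. Under a second-moment condition met by all $\pm1$ outcomes, the unchanged learner then returns an exactly optimal depth-$k$ router from
$$\frac{d^{k-1}}{\sqrt{\min\{K,d^{k-1}\}}}$$
labels, up to logarithmic factors. For two-way interactions, about $\sqrt d$ labels suffice. We prove a matching lower bound at this depth for every library chosen independently of the target and the sample, with no restriction on the form or magnitude of its predictions.

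## 1. Introduction

An expert plays two roles in a shared-contrast router. It is a candidate prediction, and its loss is one of the targets that determine the splits. A dominated expert is useless in the first role but retains the second.

Chauhan (2026) used this distinction to construct a failure. Bounded dominated actions draw every split toward nuisance coordinates. Either deleting those actions or fitting a scalar stump restores zero risk. That study also added experts fitted to permuted labels and found no consistent harm on real data. We ask the opposite question: how much can a router *gain* from dominated experts that know nothing about the task?

They can gain a great deal, because a squared-loss contrast contains the product of the outcome and the prediction. The prediction may be independent of the task while this product reveals an interaction that has no marginal signal. Ordinary greedy regression trees need $\exp(\Omega(d))$ labels for such interactions (Tan et al., 2024).

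We determine the possible gain on sparse problems, up to logarithmic factors. A random dominated library makes variance splitting select relevant coordinates until the conditional mean is resolved. Each fourfold increase in library size halves the required number of labels, until the library has about $d^{k-1}$ members. No other task-independent library has a better exponent at the same depth. The added experts are never selected, so no serving path queries them.

## 2. Actions, contrasts, and task-independent libraries

Let $X$ be uniform on $\{-1,1\}^d$, let $Y\in[-1,1]$, and put $m(x)=\mathbb E[Y\mid X=x]$. Here $d$ is the dimension, and the fixed integer $k\ge2$ is both the sparsity and the allowed depth. Write
$$M=d^{k-1},\qquad L=\log d,\qquad \chi_S(x)=\prod_{i\in S}x_i,\qquad \widehat u(S)=\mathbb E[u(X)\chi_S(X)].$$

Actions $f_0,f_1,\dots$ are functions fixed before policy fitting. We use squared loss without a cost penalty. The contrasts are
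$$D_a=(f_a-Y)^2-(f_0-Y)^2=f_a^2-f_0^2-2Y(f_a-f_0).$$
An action is *pointwise dominated* if $D_a>0$ at every support point.

**The learner.** We use the raw-input shared greedy tree of Chauhan (2026), fitted to $n$ i.i.d. observations $(X_s,Y_s)$. Suppose a cell $U$ holds $n_U$ observations, and coordinate $i$ has sample mean $\bar x_i$ there. The reduction in summed squared error from splitting on $i$ is
$$G_i=\sum_a\Big(\sum_s w_{is}D_a(X_s,Y_s)\Big)^2,\qquad w_{is}=\frac{\mathbf 1_U(X_s)(X_{si}-\bar x_i)}{\sqrt{n_U(1-\bar x_i^2)}}. \tag{1}$$
A split is feasible if both children are nonempty, in which case $\sum_sw_{is}=0$ and $\sum_sw_{is}^2=1$. For an infeasible split set $w_{is}=0$.

At every node of depth less than $k$, the learner takes the feasible split with the largest gain, if one exists. Each leaf selects the action with the smallest mean contrast. Ties favor the lowest index.

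**The problems.** Fix a finite set $\mathcal A\subset[-1,1]$ containing $0$. The *useful actions* are the constants in $\mathcal A$, with reference $f_0=0$. Let $\mathcal P(k,\mathcal A)$ consist of the distributions for which

1. $m$ depends on at most $k$ coordinates and takes values in $\mathcal A$;
2. $\mathbb E[Y^2\mid X]$ is constant.

The optimal router selects the constant $m(x)$. Condition 2 holds for every $\pm1$ outcome. Both conditions hold, with $\mathcal A=\{0,\pm\theta\}$, in the *parity model*
$$Y=\theta\chi_J(X)+\xi,\qquad \xi\sim\mathrm{Unif}[-\tfrac12,\tfrac12],\qquad 0<\theta\le\tfrac12. \tag{2}$$
Here $\xi$ is independent noise, and $J$ is a uniformly random $k$-subset of the coordinates, drawn once.

A library is *task-independent* if it is chosen independently of $J$ and of the sample. It may be random and may depend on $d,k,n,\theta$.

## 3. Dominated actions and a sharp label requirement

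The first result gives the baseline and the smallest example of a benefit.

**Proposition 1 (One dominated action can repair the tree).**

*(a) With the constant actions $\{0,\pm\theta\}$, the shared tree has the same splits as a scalar regression tree. In model (2), its root splits on a coordinate of $J$ with probability at most $k/(d-k+1)$, for every $n$.*

*(b) Let $d\ge5$ be odd, let $Y=X_iX_j$ for any $i\ne j$, and let $\mathcal A=\{0,\pm1\}$. Add the single pointwise dominated action $3\operatorname{sign}(X_1+\dots+X_d)$. The population shared tree of depth two then has zero risk.*

Missing $J$ at the root is decisive at depth $k$. Every leaf then leaves some coordinate of $J$ free, so its population mean is zero. No constant action and no dominated action improves on $f_0$ in such a leaf. The excess risk is therefore at least $\theta^2$, which is all that routing could have gained.

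To treat all sparse means with one library, put
$$\omega_S=\frac{(k-|S|)_+}{W},\qquad W=\sum_{S\subseteq[d]}(k-|S|)_+\asymp M.$$
Draw independent standard Gaussians $\zeta_{a,S}$ and define $K$ added actions $3g_1,\dots,3g_K$ by
$$g_a(x)=\operatorname{sign}\Big(\sum_{|S|<k}\sqrt{\omega_S}\,\zeta_{a,S}\,\chi_S(x)\Big). \tag{3}$$
Their predictions are $\pm3$, and their contrasts are $9-6Yg_a(X)\ge3$. For $k=2$ they are random linear threshold rules.

**Theorem 2 (Random dominated actions give exact routing).** *For every $k,\mathcal A$ and $\delta>0$ there is a constant $C_0$ such that the following holds for all large $d$. Suppose*
$$K\ge C_0L,\qquad n\ge C_0\,L^{(k+1)/2}\,\frac{M}{\sqrt{\min\{K,M\}}}. \tag{4}$$
*Fix any distribution in $\mathcal P(k,\mathcal A)$, and add the actions (3) to the useful actions. With probability at least $1-\delta$ over the library and sample, the depth-$k$ shared tree selects the optimal action $m(x)$ at every input $x$.*

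*Condition 2 can be dropped if also $n\ge C_0(M^2L)^{1/3}$.*

The mechanism is the decreasing profile $\omega$. Let $u=\mathbf 1_Um$. Up to a common term, a common scale and estimation error, the added targets give coordinate $i$ the score
$$\sum_T\omega_{T\triangle\{i\}}\,\widehat u(T)^2.$$
An irrelevant coordinate raises the degree of every term of $u$. A relevant coordinate lowers the degree of the terms that contain it, and so receives a larger score.

The signal per added target has order $n/M$. Up to logarithms, the random library contributes noise $K^{-1/2}$ and the sample contributes noise $M^{-1/2}$. Comparing these quantities gives (4).

Another library might try to do better through unequal scales, rare large predictions, or cancellations between gains. The next result excludes all such improvements.

**Theorem 3 (No library has a better exponent).** *For every $k\ge2$ and $\delta>0$ there is $\theta_0>0$ such that the following holds in model (2), for all $\theta\le\theta_0$, all large $d$ and all $K\ge1$. Take any task-independent library of at most $K+3$ real-valued actions, with any reference. If*
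$$n\le L^{-k}\,\frac{M}{\sqrt{\min\{K,M\}}}, \tag{5}$$
*then the root splits on a coordinate of $J$ with probability at most $\delta$.*

The constant $\theta_0$ does not depend on $d$, $K$ or the library. The actions need not be bounded or dominated.

The proof compares the gains with surrogate gains that do not depend on $J$. The difficulty is that an arbitrary library can have very heavy tails, so the variance of a gain need not describe its typical size. We truncate the library's kernel at a quantile of its sample norm. Truncation can destroy low rank. However, on an auxiliary sample of size about $M$, it changes few enough entries to preserve the rank bound we need (Lemma 7).

**Corollary 4 (Exchange rate between experts and labels).** *Let $K=\lceil d^\alpha\rceil$ and $n=\lceil d^\beta\rceil$, with $\alpha,\beta>0$, and put*
$$\beta^*=k-1-\tfrac12\min\{\alpha,k-1\}.$$

*If $\beta>\beta^*$, library (3) gives zero excess risk with probability tending to one, uniformly over $\mathcal P(k,\mathcal A)$.*

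*If $\beta<\beta^*$, take model (2) with $\theta\le\theta_0(k,\delta)$ and large $d$. Every task-independent addition of $K$ dominated actions to $\{0,\pm\theta\}$ leaves excess risk at least $\theta^2$ with probability at least $1-\delta$.*

The corollary follows from the two theorems and the observation after Proposition 1. Appendix A contains the remaining proofs.

## 4. Relationship to greedy-tree and testing results

**Shared tree targets.** The learner, and the observation that dominated actions control its splits, come from Chauhan (2026). We obtain the reverse separation: deleting the dominated actions, or switching to a scalar tree, destroys exact recovery. Benefits from auxiliary targets are a classical theme of multitask learning (Caruana, 1997). The kernel interpretation of multi-output splitting is due to Geurts et al. (2006), and Ćevid et al. (2022) implement such a criterion with random features of the response. Our targets multiply the response by random functions of the whole input.

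**Interactions in greedy trees.** Tan et al. (2024) prove an $\exp(\Omega(d))$ sample lower bound for sparse functions lacking the merged-staircase property, including parities. It covers criteria that examine one coordinate and the label at a time. The contrasts of (3) fall outside that class because they depend on the other coordinates.

Known remedies reweight the sample (Page & Ray, 2003), assume a smoothed input distribution (Brutzkus et al., 2020), or change the partitioning scheme (Blum et al., 2024). The closest is the higher-order criterion of Blanc et al. (2020), which scores a coordinate by weighted squared Fourier coefficients containing it. See Blanc et al. (2022) for a corrected analysis of a related criterion. Our population margin uses the same idea. Their guarantees concern approximation of general targets by an explicitly modified learner. Here the criterion arises from dominated actions alone, and its label requirement on sparse targets is determined from both sides.

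**Label requirements for parities.** Gradient-trained networks have guarantees of $\widetilde O(d)$ samples for XOR (Glasgow, 2024) and $\widetilde O(d^{k-1})$ for $k$-parities (Kou et al., 2024). With $K\ge d^{k-1}$, Theorem 2 halves these exponents for a greedy tree. Exhaustive tree search needs only $O(\log d)$ labels (Tan et al., 2024), so Theorem 3 is a statement about the specified learner.

**Thresholded quadratic statistics.** Random-projection tests show a related trade-off between the number of projections and power (Lopes et al., 2011). Moment bounds on a polynomial do not by themselves control its sign. Diakonikolas et al. (2025) address this gap for low-degree tests in non-Gaussian component analysis. Our perturbation step uses anti-concentration in the manner standard for polynomial threshold functions. The additional ingredient is Lemma 7, which is sensitive to rank and allows kernels of arbitrary degree and magnitude.

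## 5. Implications and limitations

An expert's value as a prediction does not determine its value as a training target. Removing actions that are worse on every observation can turn an optimal greedy router into one that gains nothing over its reference. Task-independent experts are therefore not automatically a neutral control. We make no claim that this mechanism operated in the experiments of Chauhan (2026).

The results assume uniform binary inputs, fixed sparsity, raw split features and unnormalized contrasts. The upper bound uses constant useful actions. Evaluating (3) on the sample costs order $nKM$ by direct computation, so the saving is in labels rather than fitting time. The lower bound uses a small constant signal and concerns the root, which settles depth $k$. Whether deeper trees can have a better exponent remains open.

## Impact Statement

This is a theoretical study of one routing procedure. It reports no experiments and supports no deployment claim.

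## A. Proofs

### A.1. Standard inequalities

Besides the Hoeffding and Bernstein inequalities, we use the following results. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

**(F1) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $P$ of degree at most $\ell$ on the uniform cube satisfies $\|P\|_p\le(p-1)^{\ell/2}\|P\|_2$ for $p\ge2$.

**(F2) Martingale moments** (Rio, 2009). Martingale differences $\Delta_t$ satisfy $\|\sum_t\Delta_t\|_p^2\le(p-1)\sum_t\|\Delta_t\|_p^2$ for $p\ge2$.

**(F3) Matrix sums** (Tropp, 2016). Independent positive semidefinite $r\times r$ matrices $T_s$ satisfy
$$\mathbb E\Big\|\sum_sT_s\Big\|\le2\Big\|\sum_s\mathbb ET_s\Big\|+C\log(2r)\,\mathbb E\max_s\|T_s\|.$$

**(F4) Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Suppose jointly Gaussian standard variables $Z_s$ have covariance matrix at most $\rho I$. Then $\mathbb E\prod_sF_s(Z_s)\le\prod_s(\mathbb EF_s(Z_s)^\rho)^{1/\rho}$ for nonnegative measurable $F_s$.

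**(F5) Anti-concentration** (Carbery & Wright, 2001). If $\xi$ is uniform on a convex body and $Q\ne0$ has degree at most two, then $\Pr(|Q(\xi)|\le t\|Q\|_2)\le C\sqrt t$.

The constants in (F3) and (F5) are absolute.

### A.2. Proof of Proposition 1

(a) A constant action $b$ has contrast $b^2-2bY$. Hence (1) is a fixed positive multiple of the scalar gain $(\sum_sw_{is}Y_s)^2$.

Choose $i$ uniformly from $J$ and condition on $S=J\setminus\{i\}$. Then $i$ is uniform on the $d-k+1$ coordinates outside $S$. Because $S$ is nonempty, the labels are independent of all those columns, with a law that does not depend on $i$. The best coordinate outside $S$ therefore equals $i$ with probability at most $1/(d-k+1)$. Finally, $\Pr(\text{root}\in J)=k\Pr(\text{root}=i)$.

(b) The population gain of a free coordinate $\ell$ is $\sum_a\mathbb E[X_\ell D_a\mid U]^2$. Majority has zero Fourier coefficients in even degrees. Its coefficients in degrees one and three have magnitudes $c_1>0$ and $c_3=c_1/(d-2)$ (O'Donnell, 2014, Section 5.3).

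At the root, the useful actions contribute zero. The added action contributes $36c_1^2$ for $\ell\in\{i,j\}$ and $36c_3^2$ otherwise. The root is therefore relevant.

In either child, the other relevant coordinate gains at least $8$ from the useful actions. A nuisance coordinate gains $36c_3^2$, which is at most $36/\binom d3<8$ by Parseval's identity. The second split determines $Y$, and each leaf selects it. ∎

### A.3. Proof of Theorem 2

Constants in this subsection depend only on $k,\mathcal A,\delta$, and not on $C_0\ge1$. Fix a $k$-set $J$ containing the coordinates on which $m$ depends.

The Gaussian polynomial in (3) has covariance $q(x,x')=\sum_S\omega_S\chi_S(x)\chi_S(x')$, with $q(x,x)=1$. The arcsine formula gives
$$h(x,x'):=\mathbb E_\zeta[g_a(x)g_a(x')]=\tfrac2\pi\arcsin q(x,x')=\sum_S\lambda_S\chi_S(x)\chi_S(x').$$
The last expansion exists because $h$ depends only on the coordinatewise product of $x$ and $x'$.

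We have $|h|\le|q|$ and $|h-\frac2\pi q|\le|q|^3$. Also $\|q\|_2^2=\sum_S\omega_S^2\le C/M$. Thus (F1) gives, for $p\ge2$,
$$\|h\|_p\le Cp^{(k-1)/2}M^{-1/2},\qquad \max_S\big|\lambda_S-\tfrac2\pi\omega_S\big|\le CM^{-3/2}. \tag{6}$$
In particular $|\lambda_S|\le C/M$. Put $\Phi(u)=\sum_S\lambda_S\widehat u(S)^2$.

**Lemma 5 (Population margin).** *Let $U$ fix only coordinates in $J$, suppose $m$ is nonconstant on $U$, and put $u=\mathbf 1_Um$. For large $d$, some free coordinate $i\in J$ satisfies $\Phi(x_iu)-\Phi(x_ju)\ge c/M$ for every $j\notin J$.*

*Proof.* Flipping some free $i\in J$ changes $u$ at some input by at least the smallest gap in $\mathcal A$. Since $u$ depends only on $J$, this gives $\sum_{T\ni i}\widehat u(T)^2\ge c'$. By (6) and Parseval's identity,
$$\Phi(x_iu)-\Phi(x_ju)=\frac2\pi\sum_{T\subseteq J}\big(\omega_{T\triangle\{i\}}-\omega_{T\cup\{j\}}\big)\widehat u(T)^2+O(M^{-3/2}).$$
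The difference of weights is zero if $i\notin T$ and at least $1/W$ if $i\in T$. ∎

We now estimate the gains for the at most $3^k$ cells that fix only coordinates in $J$, and for every free coordinate $i$. There are $O(d)$ such pairs, so events of probability $O(d^{-2})$ can be excluded for all of them at once. Put
$$\eta=\frac{L^{(k+1)/2}M}{n\sqrt{\min\{K,M\}}}+\sqrt{\frac LK}.$$
By (4), $\eta\le2/\sqrt{C_0}$ and $n\ge\sqrt M$. Added action $a$ contributes $36Z_{ia}$ to $G_i$, where
$$Z_{ia}=\Big(\sum_sw_{is}Y_sg_a(X_s)\Big)^2.$$

**Step 1: randomness of the library.** Let $\rho$ be the operator norm of $(q(X_s,X_t))_{s,t}$. This is the Gram matrix of the independent unit vectors $(\sqrt{\omega_S}\chi_S(X_s))_{|S|<k}$, whose second-moment matrix is $\operatorname{diag}(\omega_S)$. By (F3) and Markov's inequality, $\rho\le C(n/M+L)$ with probability at least $1-\delta/2$.

Condition on the sample and put $c_s=w_{is}Y_s$, so that $\sum_sc_s^2\le1$. By (F4),
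$$\mathbb E_\zeta\exp\Big(t\sum_sc_sg_a(X_s)\Big)\le\prod_s\cosh(\rho tc_s)^{1/\rho}\le e^{\rho t^2/2}.$$
The $Z_{ia}$ are therefore independent over $a$, with subexponential norm $O(\rho)$. Since $K\ge L$, Bernstein's inequality gives, outside probability $d^{-2}$,
$$\Big|\frac1K\sum_aZ_{ia}-\mathbb E_\zeta Z_{i1}\Big|\le C\rho\sqrt{L/K}\le C\eta\,\frac nM. \tag{7}$$
The conditional mean is
$$\mathbb E_\zeta Z_{i1}=\sum_sw_{is}^2Y_s^2+\sum_{s\ne t}w_{is}w_{it}Y_sY_t\,h(X_s,X_t). \tag{8}$$

**Step 2: the diagonal.** Hoeffding's inequality gives $n_U/n=\Pr(U)+O(\sqrt{L/n})$ and $\bar x_i=O(\sqrt{L/n})$. Under Condition 2, it also gives $\sum_{X_s\in U}X_{si}Y_s^2=O(\sqrt{nL})$. Let $\tau_U$ be the sample mean of $Y^2$ in $U$. Then
$$\sum_sw_{is}^2Y_s^2=\frac{(1+\bar x_i^2)\tau_U-2\bar x_in_U^{-1}\sum_{X_s\in U}X_{si}Y_s^2}{1-\bar x_i^2}=\tau_U+O(L/n). \tag{9}$$
The error is $O(\eta n/M)$, and $\tau_U$ does not depend on $i$.

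Without Condition 2, the error in (9) is $O(\sqrt{L/n})$. The additional hypothesis on $n$ makes this $O(C_0^{-3/2}n/M)$. Condition 2 is used nowhere else.

**Step 3: the off-diagonal sum.** Let $e=e(X,Y)$ satisfy $|e|\le2$, and suppose $\bar e=\mathbb E[e\mid X]$ depends on at most $k+1$ coordinates. The statistic
$$H(e)=\sum_{s\ne t}e_se_t\,h(X_s,X_t)$$
has mean $n(n-1)\Phi(\bar e)$. We bound the two remaining terms of its Hoeffding decomposition.

The conditional mean of its kernel given one observation is $e(x,y)\sum_S\lambda_S\widehat{\bar e}(S)\chi_S(x)$. This is $O(1/M)$ uniformly, since at most $2^{k+1}$ terms are nonzero. By (F2), the linear term has $p$-norm at most $Cn\sqrt{pn}/M$.

For the degenerate term, apply (F2) to the sum over the larger index. Then apply it conditionally to each inner sum. The resulting $p$-norm is at most $Cpn\|h\|_p$.

Take $p=2L$ and use (6) and Markov's inequality. Outside probability $d^{-2}$,
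$$|H(e)-n(n-1)\Phi(\bar e)|\le C\frac{n^{3/2}\sqrt L}{M}+C\frac{nL^{(k+1)/2}}{\sqrt M}\le(C\eta+o(1))\frac{n^2}M. \tag{10}$$

Apply (10) to $e'=\mathbf 1_UX_iY$, to $e''=\mathbf 1_UY$, and to $e'+e''$. All three statistics are $O(n^2/M)$, and so is the cross term between $e'$ and $e''$, by polarization. The off-diagonal sum in (8) therefore equals
$$\frac{H(e'-\bar x_ie'')}{n_U(1-\bar x_i^2)}=\frac{n\,\Phi(x_iu)}{\Pr(U)}+O\big(\eta+o(1)\big)\frac nM,\qquad u=\mathbf 1_Um. \tag{11}$$

**Step 4: splits and leaves.** For $j\notin J$, the variable $\mathbf 1_UX_jY$ has mean zero. Hoeffding's inequality and the bound on $\bar x_j$ give $(\sum_sw_{js}Y_s)^2=O(L)$. The useful actions thus contribute $O(L)=O(K\eta n/M)$ to $G_j$. Their contribution to every other gain is nonnegative.

Suppose $m$ is nonconstant on $U$, and take $i$ from Lemma 5. Equations (7)–(11) give, for all $j\notin J$,
$$\frac{G_i-G_j}{36K}\ge\big(c-CC_0^{-1/2}-o(1)\big)\frac nM>0,$$
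once $C_0$ and $d$ are large. By induction, each path splits only on coordinates of $J$ until $m$ is constant on its cell. This takes at most $k$ splits, so $m$ is constant on every leaf.

At most $(2d+1)^k$ cells fix $k$ or fewer coordinates. By Hoeffding's inequality, with probability $1-o(1)$ the sample mean $\bar Y$ in every such cell is within $O(\sqrt{L/n})=o(1)$ of its population value. A useful action $b$ has mean contrast $(b-\bar Y)^2-\bar Y^2$. In a leaf this is uniquely minimized at $b=m$, and the minimum is at most zero. Every added action has mean contrast at least $3$.

Every leaf therefore selects $m$. The total failure probability is $\delta/2+o(1)$. ∎

### A.4. Quadratic forms with arbitrary low-rank kernels

Fix two coordinates, and let $\mathcal S$ be the family of $(k-1)$-sets avoiding both. Put
$$N=|\mathcal S|\asymp M,\qquad r=\lfloor M/L^k\rfloor.$$
For a sample of inputs, let $V$ be the matrix with entries $\chi_S(X_s)$, with rows indexed by $s$ and columns by $S\in\mathcal S$.

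**Lemma 6 (Parity matrix).** *For at most $r$ independent uniform inputs, $\mathbb E\|V\|^2\le CN$, where $C$ depends only on $k$.*

*Proof.* We use the standard decoupling argument. It suffices to take exactly $r$ rows. Put $E=\mathbb E\|V\|^2$, and let $V'$ be an independent copy of $V$.

The diagonal of $VV^\top$ is $NI$. Its off-diagonal part is four times the average, over subsets $T\subseteq[r]$, of its $T\times T^c$ block padded with zeros. Each such block is distributed as a submatrix of $VV'^\top$. Hence
$$E\le N+4\,\mathbb E\|VV'^\top\|.$$

An entry of $VV'^\top$ is a polynomial of degree $k-1$ in a uniform sign vector, with second moment $N$. By (F1) with $p=2L$, the largest squared entry has expectation at most $CNL^{k-1}$.

The rows $V_s$ have identity second-moment matrix. Apply (F3), conditionally on $V'$, to the outer products of the vectors $V'V_s^\top$. This yields
$$\mathbb E\|VV'^\top\|^2\le2rE+CrNL^k\le CNE+CN^2.$$
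Thus $E\le N+C\sqrt{NE+N^2}$, which implies $E\le CN$. ∎

Now let $S$ be uniform on $\mathcal S$ and independent of the inputs, and put $v_s=\chi_S(X_s)$. For every vector $b$ not depending on $S$,
$$\mathbb E_S\langle b,v\rangle^2=\|V^\top b\|^2/N\le\|b\|^2\,\|V\|^2/N. \tag{12}$$

**Lemma 7 (Self-normalized bound).** *Assume (5), with $d$ large. Let $\kappa$ be any symmetric real kernel on the cube of rank at most $6K$, and put $R^2=\sum_{s\ne t}\kappa(X_s,X_t)^2$. For every $\varepsilon\in(0,1)$ there is $B=B(k,\varepsilon)$ such that*
$$\Pr\Big(\Big|\sum_{s\ne t}\kappa(X_s,X_t)v_sv_t\Big|>BR\Big)\le4\varepsilon.$$

*Proof.* Constants depend only on $k,\varepsilon$. We may assume $n\ge2$, and (5) gives $n\le r$.

**Step 1: scaling.** The variable $R$ takes finitely many values. We may rescale $\kappa$ so that
$$\Pr(R\le1)\ge\varepsilon,\qquad \Pr(0<R<1)\le\varepsilon. \tag{13}$$
If the lower $\varepsilon$-quantile of $R$ is positive, scale it to one. Otherwise, scale so that every positive value of $R$ is at least one.

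The sum vanishes when $R=0$. It is therefore enough to split it into three parts, each bounded by $C\max\{R,1\}$ outside probability $\varepsilon$.

**Step 2: heavy inputs and large entries.** Put $\psi=\min\{\kappa^2,1\}$ and $\Lambda=24/\varepsilon$. Call $x$ *heavy* if $\mathbb E\psi(x,X)>\Lambda/n$, and *light* otherwise. Let $p_H$ be the probability of a heavy input.

Divide the sample into two groups, each of size at least $n/3$. Suppose the first contains a heavy input $x$. The sum of $\psi(x,X_t)$ over the second group then has mean at least $\Lambda/3$ and variance at most its mean. By Chebyshev's inequality, it is at most one with probability at most $12/\Lambda=\varepsilon/2$. Hence (13) gives $\varepsilon\le(1-p_H)^{n/3}+\varepsilon/2$, and
$$p_H\le C/n. \tag{14}$$

Let $\psi_0$ equal $\psi$ on pairs of light inputs and zero elsewhere. Then $\mathbb E\psi_0(x,X)\le\Lambda/n$ for every $x$. The sum $T=\sum_{s<t}\psi_0(X_s,X_t)$ consequently has variance at most $(1+2\Lambda)\mathbb ET$. Since $T\le R^2$, (13) and Chebyshev's inequality force $\mathbb ET\le C$. Thus
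$$\mathbb E\psi_0\le C/n^2. \tag{15}$$

Restrict $\kappa$ to pairs of light inputs, setting it to zero elsewhere. Write the result as $\kappa_0+\kappa_1$, where $\kappa_0$ keeps the entries of magnitude at most one and $\kappa_1$ keeps the rest. Then
$$\operatorname{rank}(\kappa_0+\kappa_1)\le6K,\qquad \psi_0=\kappa_0^2+\mathbf 1\{\kappa_1\ne0\}.$$

**Step 3: the two exceptional parts.** By (15), the expected number of sampled pairs with $\kappa_1\ne0$ is $O(1)$. By Cauchy–Schwarz, their contribution is at most $R$ times the square root of their number. Markov's inequality bounds this part.

Let $\mathcal H$ index the heavy sampled inputs. The pairs meeting $\mathcal H$ contribute $\sum_{s\in\mathcal H}v_s\langle b_s,v\rangle$, where $b_s$ depends only on the inputs and $\|b_s\|\le2R$. By (12), the mean absolute value over $S$ is at most $2R|\mathcal H|\,\|V\|/\sqrt N$. Both $|\mathcal H|$ and $\|V\|^2/N$ have bounded expectation, by (14) and Lemma 6. Markov's inequality bounds this part too.

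**Step 4: the bounded part.** Put $F_S=\sum_{s\ne t}\kappa_0(X_s,X_t)\chi_S(X_s)\chi_S(X_t)$ and
$$\alpha_S=\mathbb E[\kappa_0(X,X')\chi_S(X)\chi_S(X')],$$
where $X'$ is an independent input. For fixed $S$, the mean of $F_S$ is $n(n-1)\alpha_S$, and
$$\operatorname{Var}F_S\le2n^2\,\mathbb E\kappa_0^2+4n^3\,\mathbb E_X\big(\mathbb E_{X'}[\kappa_0(X,X')\chi_S(X')]\big)^2.$$
By Bessel's inequality and (15), the average variance over $S$ is at most $(2n^2+4n^3/N)\mathbb E\kappa_0^2\le C$. It remains to prove
$$\frac1N\sum_{S\in\mathcal S}|\alpha_S|\le\frac C{n^2}. \tag{16}$$
Indeed, (16) then gives $\mathbb E|F_S|\le C$ for random $S$, and Markov's inequality finishes the proof.

If $K\ge M$, Bessel's inequality bounds the left side of (16) by $(\mathbb E\kappa_0^2/N)^{1/2}\le C/(n\sqrt M)$. This suffices because $n\le\sqrt M$.

If $K<M$, then (5) gives $K\le4r^2/n^2$. Draw two fresh independent samples $(X'_s)$ and $(X''_t)$, each of size $r$, with parity matrices $V'$ and $V''$. Put
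$$A_0=\big(\kappa_0(X'_s,X''_t)\big)_{s,t},\qquad T'=\sum_{s,t}\psi_0(X'_s,X''_t).$$
The matrix $A_0$ differs in at most $T'$ entries from a matrix of rank at most $6K$. Changing one entry raises rank by at most one. Also $\|A_0\|_F^2\le T'$. Therefore
$$\|A_0\|_*^2\le\operatorname{rank}(A_0)\,\|A_0\|_F^2\le(6K+T')T'.$$
By (15), $\mathbb ET'\le Cr^2/n^2$. The row bound on $\psi_0$ gives $\operatorname{Var}T'\le(1+2r\Lambda/n)\mathbb ET'$. Since $r\ge n$, we obtain
$$\mathbb E\|A_0\|_*^2\le Cr^4/n^4.$$

Let $\Sigma=\operatorname{diag}(\operatorname{sign}\alpha_S)$. Nuclear–operator duality, Cauchy–Schwarz, independence of $V'$ and $V''$, and Lemma 6 give
$$r^2\sum_S|\alpha_S|=\mathbb E\langle A_0,V'\Sigma V''^\top\rangle\le\big(\mathbb E\|A_0\|_*^2\big)^{1/2}\big(\mathbb E\|V'\|^2\,\mathbb E\|V''\|^2\big)^{1/2}\le C\,\frac{r^2}{n^2}\,N.$$
This is (16). ∎

### A.5. Proof of Theorem 3

Condition on the library. Given the inputs, the root gain (1) is a polynomial $G_i(y)$ of degree at most two in the label vector. Its quadratic part is $y^\top A_iy$, where
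$$(A_i)_{st}=4w_{is}w_{it}\,\kappa(X_s,X_t),\qquad \kappa(x,x')=\sum_a(f_a-f_0)(x)\,(f_a-f_0)(x').$$
The kernel $\kappa$ has rank at most $K+2\le3K$.

Write $\xi$ for the vector of noise variables, and define surrogate gains
$$\widetilde G_i=G_i(\xi)+\theta^2\operatorname{tr}A_i.$$
These do not depend on $J$. Order the coordinates once by their true gains and once by their surrogate gains. In both orders, break ties by putting feasible splits first and then using the index. If the root splits, it uses the first coordinate in the true order.

**Step 1: the two gain differences are close.** Choose $i$ uniformly from $J$ and $j$ uniformly from its complement. Conditionally on $(i,j)$, the set $S=J\setminus\{i\}$ is uniform on the family $\mathcal S$ of Appendix A.4. The labels are $\xi+\theta z$, with $z_s=X_{si}v_s$.

Write $G_i(y)-G_j(y)=y^\top Ay+b^\top y+c$, and put $\sigma^2=\|A\|_F^2+\|b\|^2$. Since $z_s^2=1$, the true difference minus the surrogate difference is
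$$\theta\langle2A\xi+b,z\rangle+\theta^2\sum_{s\ne t}A_{st}z_sz_t. \tag{17}$$
Given the inputs, (12) bounds the second moment of the inner product by $\sigma^2\|V\|^2/N$. Lemma 6 controls the last factor.

For the second term, assign each input one of four types according to $(x_i,x_j)$. The weights $w_{is}$ and $w_{js}$ depend on $s$ only through this type. For each of the ten unordered pairs of types, we therefore have
$$A_{st}X_{si}X_{ti}=\beta\,\kappa(X_s,X_t)$$
on all sample pairs with those types. The scalar $\beta$ depends on the sample and the types, but not on $s,t$.

The restriction of $\kappa$ to that pair of types is a fixed symmetric kernel of rank at most $6K$. Lemma 7 bounds its contribution to the sum in (17) by $B|\beta|R\le B\|A\|_F$.

Combine these ten bounds with the bound on the inner product. For every $\varepsilon>0$ there is $B'=B'(k,\varepsilon)$ such that (17) has magnitude at most $B'\theta\sigma$, outside probability $\varepsilon$.

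**Step 2: the two orders usually agree on this pair.** The variables $\xi_s$, $\xi_s^2-\frac1{12}$ and $\xi_s\xi_t$ for $s<t$ are centered and mutually orthogonal. Their variances are $\frac1{12}$, $\frac1{180}$ and $\frac1{144}$. Hence, given the inputs,
$$\operatorname{Var}_\xi(\widetilde G_i-\widetilde G_j)\ge\sigma^2/180.$$
If $\sigma>0$, (F5) gives
$$\Pr_\xi\big(|\widetilde G_i-\widetilde G_j|\le B'\theta\sigma\big)\le C\sqrt{B'\theta}.$$
If $\sigma=0$, the true and surrogate differences coincide. Choose $\theta_0\le\frac12$ with $C\sqrt{B'\theta_0}\le\varepsilon$. The two orders then disagree on $(i,j)$ with probability at most $2\varepsilon$.

**Step 3: a relevant coordinate is rarely first.** The coordinate $i$ is uniform on $[d]$ and independent of the surrogate order. The number of coordinates ahead of it in that order is therefore uniform on $\{0,\dots,d-1\}$. This number is less than $\sqrt\varepsilon\,d+k$ with probability at most $\sqrt\varepsilon+(k+1)/d$.

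Otherwise, at least $\sqrt\varepsilon\,d$ coordinates outside $J$ are ahead of $i$ in the surrogate order. If $i$ is also first in the true order, the orders disagree for at least a $\sqrt\varepsilon$ fraction of the choices of $j$. By Step 2 and Markov's inequality, this has probability at most $2\sqrt\varepsilon$. Consequently,
$$\Pr(\text{root}\in J)\le k\Pr(i\text{ is first in the true order})\le k\Big(3\sqrt\varepsilon+\frac{k+1}d\Big).$$
Taking $\varepsilon=(\delta/6k)^2$ and $d$ large proves the theorem. ∎
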